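# Optimal Peak-Limited Displacement Receivers for Binary Coherent States: Two Exact Solutions and the Energy Cost of the Helstrom Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum-error discrimination of the coherent states $|\pm\alpha\rangle$ by displacement, photon counting and feedback, when the displacement is a limited resource. We find an optimal receiver, for every photon number and every prior, in two regimes. With dark count rate $\lambda_{\rm d}$ and a peak displacement of at most $\sqrt{\alpha^2+\lambda_{\rm d}}$, it is optimal to displace at full amplitude against the currently more likely state. Without dark counts and with any peak, it is optimal to clip Dolinar's feedback law at the peak. In both cases we give the minimum error probability explicitly. We also show that, for fixed $\alpha$, equal priors and no dark counts, a mean displacement energy of $\mathcal E$ photons leaves an excess over the Helstrom limit of order exactly $e^{-8\mathcal E}$ as $\mathcal E\to\infty$. In this limit the clipped law uses at most $0.3$ photon more than is necessary.

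## I. Introduction

The coherent states $|\alpha\rangle$ and $|-\alpha\rangle$ overlap, so no measurement separates them with an error probability below the Helstrom limit [2]. Kennedy [3] came close to this limit by displacing one state to the vacuum and counting photons. Dolinar [4], [5] reached it by updating the displacement continuously. His theorem rests on two idealizations: the detector has no dark counts, and the displacement is unrestricted. At equal priors his displacement is initially infinite, and its energy is infinite too.

Work without these idealizations has mostly analyzed or tuned particular receivers. Takeoka and Sasaki [6] optimize a constant displacement. Geremia [7] studies the Dolinar receiver with imperfect detection, and Notarnicola and Olivares [8] study feed-forward receivers with dark counts. Assalini, Dalla Pozza and Pierobon [9] propose a displacement of constant amplitude whose sign flips at every click. Nulling the currently most likely state is an established design rule in experiments [10]. We know of no earlier proof that a specific receiver is best among all feedback receivers when a peak limit puts the Helstrom limit out of reach. The limits of feedback for three states are a different question, treated in [11].

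Lo and Bloch [1] recast the problem as active hypothesis testing with dark counts, a peak constraint and an average energy constraint. They characterize the open-loop error exponent, and they point out that the policies minimizing the error probability are unknown outside ideal cases, even for two states. General theory gives only the exponent for two hypotheses [12], [13], which says little about a pulse of one or two photons. For many copies of a pure state a greedy adaptive measurement is optimal [14]. With noise this fails, and optimal policies have been obtained by numerical dynamic programming [15].

This paper works with the error probability itself, in the binary case of the model of [1]. Its contributions are:

1. An exactly optimal receiver with dark counts, for every peak up to $\sqrt{\alpha^2+\lambda_{\rm d}}$, when the peak is the only active constraint. This contains the whole peak range $|u|\le\alpha$ on which [1] focuses.
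2. An exactly optimal receiver without dark counts, for every peak.
3. The least mean displacement energy that brings the error within $\varepsilon$ of the Helstrom limit, without dark counts and at equal priors. As $\varepsilon\to0$ it is $\frac18\log\frac1\varepsilon$ plus a bounded term, which we locate to within $0.3$ photon.

Two ingredients are borrowed. Using the Helstrom limit as a value function goes back to Dolinar [5] (see also [9], [14]), and simulating one experiment by another is Blackwell's idea [16]. The first result resembles Feldman's theorem on the two-armed bandit [17], but the objective and the proof differ.

Section II fixes notation and Section III describes the model. Section IV states the results, which are proved in Appendices A–C.

## II. Notations

Logarithms are natural, $t_+\triangleq\max(t,0)$, and $\mathbb I\{\cdot\}$ is the indicator function. The symbol $\mathbb E_i$ denotes expectation under hypothesis $H_i$, and $\mathbb E$ also averages over the prior. For $\tau,p,q\ge0$, let

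$$
\mathsf H(\tau;p,q)\triangleq\tfrac12\Big(p+q-\sqrt{(p+q)^2-4pq\,e^{-4\tau}}\Big).
$$

This is the Helstrom limit for $|\pm\sqrt\tau\rangle$ with weights $p$ and $q$.

We use the compensation formula for point processes [18] in the following form. Suppose that clicks have a predictable intensity $\lambda_t$ with finite expected integral. Let $U_t$ be bounded, absolutely continuous between clicks with integrable derivative $\dot U_t$, and let it jump by a predictable amount $J_t$ at a click. Then $\mathbb E U_t-\mathbb EU_0=\mathbb E\int_0^t(\dot U_s+\lambda_sJ_s)\,\mathrm ds$.

## III. Problem setting

A flat pulse of unit duration carries $|\alpha\rangle$ under $H_1$ and $|-\alpha\rangle$ under $H_0$. The priors are $\pi_1\ge\pi_0>0$. The receiver adds a displacement $u$ and counts photons, with dark count rate $\lambda_{\rm d}$. Put

$$n\triangleq\alpha^2,\qquad v\triangleq u/\alpha,\qquad r\triangleq\lambda_{\rm d}/\alpha^2,$$

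and rescale time to $[0,n]$. The click intensities under the two hypotheses are then

$$
\Lambda_1(v)=|v+1|^2+r,\qquad \Lambda_0(v)=|v-1|^2+r .
$$

A *policy* chooses $v_t$ as a predictable function of the past clicks and of a random seed that is independent of the hypothesis. Its *energy*, in photons, is

$$
\mathcal E\triangleq\max_{i}\ \mathbb E_i\int_0^n|v_t|^2\,\mathrm dt ,
$$

and we require $\mathcal E<\infty$. The policy has *peak* $R$ if $|v_t|\le R$ always. In the notation of [1], $r=1/R_{\rm SN}$, $R=R_{\rm CA}$, and the energy constraint is $\mathcal E\le nR_{\rm CE}$. That constraint is automatic when $R_{\rm CE}\ge R_{\rm CA}^2$, as in the case $R_{\rm CA}=R_{\rm CE}=1$ simulated there.

An imaginary part of $v$ adds the same rate $(\operatorname{Im}v)^2$ under both hypotheses. A receiver can generate such clicks from its seed at no cost, so we take $v$ real from now on.

Given the seed and the click times $t_j\le t$, the weighted likelihoods are

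$$
p_t=\pi_1e^{-\int_0^t\Lambda_1}\prod_j\Lambda_1(v_{t_j}),\qquad
q_t=\pi_0e^{-\int_0^t\Lambda_0}\prod_j\Lambda_0(v_{t_j}).
$$

Let $Z_t\triangleq\frac12\log(p_t/q_t)$, and let $x_t\triangleq\tanh Z_t$ be the posterior bias toward $H_1$. The best final decision has error probability $P_{\rm e}=\frac12(1-\mathbb E|x_n|)$. We write $P^\star(n,r,R)$ for its infimum over policies of peak $R$, and $P_{\rm H}\triangleq\mathsf H(n;\pi_1,\pi_0)$. Dolinar's law is $v=-1/x$. In the laws below, $x$ means $x_{t-}$ and $\operatorname{sgn}(0)$ is a fair coin.

The policies of [1] are constant on $N$ time slices and take values in a finite grid. They are policies in our sense, so all our lower bounds apply to them.

Conversely, each law below can be evaluated at the start of each slice and rounded to the grid. These laws are bounded and are Lipschitz away from $x=0$. They drive $x$ away from $0$ between clicks, and a click lands on $0$ only for a null set of click times. Hence, for almost every finite list of click times, the controls and likelihoods converge as the slices and the grid are refined. By Scheffé's lemma the error probability and the energy converge too. Our optimal values are therefore also the infima for the sliced model.

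## IV. Main results

### A. Theoretical results

At full amplitude the two click rates are

$$a\triangleq(R-1)^2+r,\qquad b\triangleq(R+1)^2+r.$$

When $a>0$, define

$$
g\triangleq\sqrt{ab},\qquad \eta\triangleq\tfrac12\log\frac ba,\qquad
m\triangleq\frac{a+b}2=g\cosh\eta,\qquad d\triangleq\frac{b-a}2=g\sinh\eta .
$$

**Theorem IV.1 (dark counts).** *Let $r\ge0$ and $0<R\le\sqrt{1+r}$, with $(r,R)\ne(0,1)$. For every $n>0$ and every prior, the law*

$$v=-R\operatorname{sgn}(x)\tag{1}$$

*minimizes $P_{\rm e}$ among all policies of peak $R$. The minimum is*

$$
P^\star(n,r,R)=\sqrt{\pi_0\pi_1}\;e^{-(m-g)n}\;\tilde{\mathbb E}\big[e^{-Y_n}\big].\tag{2}
$$

*Here $Y$ starts at $Z_0$, increases at speed $d$, and is replaced by $|Y-\eta|$ at the points of a Poisson process of rate $g$.*

*For equal priors and $s>0$,*

$$
\int_0^\infty e^{-sn}P^\star(n,r,R)\,\mathrm dn=\frac1{2(s+a+b)}\left[1+\frac{2a}s-\frac{\zeta^2-\kappa^2}{\kappa(\zeta^2-1)}\coth\frac{\kappa\eta-\sigma}2\right],\tag{3}
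$$

*where $\sigma>0$ solves $g\cosh\sigma=s+m$, $\kappa=(g/d)\sinh\sigma$, and $\zeta$ is the positive root of $d\zeta+ge^{-\eta\zeta}=s+m$.*

*Proof.* See Appendix A. ∎

**Theorem IV.2 (no dark counts).** *Let $r=0$ and $R\ge1$. For every $n>0$ and every prior, the clipped Dolinar law*

$$v=-\operatorname{sgn}(x)\min\{R,\,1/|x|\}\tag{4}$$

*minimizes $P_{\rm e}$ among all policies of peak $R$. Let $T\triangleq(\operatorname{artanh}(1/R)-Z_0)_+/(2R)$, with $T=\infty$ for $R=1$, and let $t^\star\triangleq\min(n,T)$. Then*

$$
P^\star(n,0,R)=\mathsf H\big(n-t^\star;\pi_1e^{-at^\star},\pi_0e^{-bt^\star}\big)+\int_0^{t^\star}\mathsf H\big(n-t;\pi_1ae^{-at},\pi_0be^{-bt}\big)\,\mathrm dt.\tag{5}
$$

*The Helstrom limit is attained if and only if $R(\pi_1-\pi_0)\ge1$. For equal priors and fixed $n$,*

$$
\lim_{R\to\infty}R^4\big(P^\star(n,0,R)-P_{\rm H}\big)=\big(5-8e^{-1/2}\big)\frac{e^{-4n}}{(1-e^{-4n})^{3/2}}.\tag{6}
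$$

*Proof.* See Appendix B. ∎

For $R\le1$ the laws (1) and (4) coincide. So (4) is optimal for every peak when $r=0$, and for every dark count rate when $R\le1$.

**Theorem IV.3 (energy).** *Let $r=0$, let the priors be equal, and fix $n>0$. Let $\mathcal E^\star(\varepsilon)$ be the infimum of the energy over all policies, of any peak, with $P_{\rm e}\le P_{\rm H}+\varepsilon$. Then*

$$
\mathcal E^\star(\varepsilon)=\frac n2+\frac18\log\frac{\sqrt{1-e^{-4n}}}{\varepsilon}+\theta(\varepsilon),\qquad
-0.2<\liminf_{\varepsilon\to0}\theta\le\limsup_{\varepsilon\to0}\theta<0.09 .
$$

*The upper bound is achieved by (4). In particular, no policy of finite energy attains the Helstrom limit, and the least excess error under an energy budget $\mathcal E$ is $\Theta(e^{-8\mathcal E})$ as $\mathcal E\to\infty$.*

*Proof.* See Appendix C. ∎

### B. Consequences and scope

**Comparison with known receivers.** At $r=0$ and $R=1$, formula (5) gives $\pi_0e^{-4n}$. Thus Kennedy's receiver is exactly optimal among all feedback receivers whose displacement never exceeds the signal amplitude. Law (1) differs from the constant-amplitude receiver of [9], because it flips only when a click reverses the sign of the posterior bias. Neither (1) nor (4) depends on the remaining time.

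**The range in Theorem IV.1 cannot be enlarged for all priors.** Suppose $R>\sqrt{1+r}$, and choose $x_0\in(1/R,1/\sqrt{1+r})$. As $n\to0$, a constant displacement $v$ gives $P_{\rm e}=\pi_0-n\,\iota(v)_++O(n^2)$, where

$$\iota(v)=\pi_0\Lambda_0(v)-\pi_1\Lambda_1(v)=-x_0(v^2+1+r)-2v .$$

Law (1) gives the same expansion with $v=-R$. The unique maximum of $\iota$ is at $v=-1/x_0$, and it is positive. So (1) is strictly suboptimal for small $n$.

**Other imperfections.** Detector efficiency only rescales $n$ and $r$. An interference visibility $\xi\in(0,1]$ changes the rates to $v^2+1+r\pm2\xi v$. Appendix A then applies unchanged with $a=R^2+1+r-2\xi R$ and $b=R^2+1+r+2\xi R$.

**What remains open.** We do not find the optimal receiver when $r>0$ and $R>\sqrt{1+r}$, nor for more than two states. Under an active energy constraint we obtain the asymptotic law of Theorem IV.3, but not the exact optimum.

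## Appendix A. Proof of Theorem IV.1

**Claim 1.** *It suffices to consider policies with values in $\{-R,R\}$.*

*Proof.* Suppose a policy asks for $v$, and put $\vartheta=|v|/R$. Apply $R\operatorname{sgn}v$ instead, keep each click with probability $\vartheta$, and add artificial clicks at rate

$$
(v^2+1+r)-\vartheta(R^2+1+r)=(1-\vartheta)(1+r-\vartheta R^2)\ge0 .
$$

The resulting record has intensity $\Lambda_i(v)$ under each $H_i$. Feeding it to the original policy and decision rule reproduces their error probability. ∎

For a policy with values $\pm R$ and a record of $k$ clicks, we have $\sqrt{p_nq_n}=\sqrt{\pi_0\pi_1}\,g^ke^{-mn}$, whichever signs were used. Since $\min(p,q)=\sqrt{pq}\,e^{-|Z|}$,

$$
P_{\rm e}=\sqrt{\pi_0\pi_1}\,e^{-(m-g)n}\,\tilde{\mathbb E}\big[e^{-|Z_n|}\big],\tag{7}
$$

where under $\tilde{\mathbb E}$ the clicks form a Poisson process of rate $g$. With $v=\pm R$, the process $Z$ drifts at speed $\mp d$ and jumps by $\pm\eta$ at a click. Under (1), $|Z|$ is therefore the process $Y$, so (2) is the error probability of (1).

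To prove optimality, define for $y\in\mathbb R$

$$
\varphi(\tau,y)\triangleq e^{-(m-g)\tau}\,\tilde{\mathbb E}\big[e^{-Y_\tau}\,\big|\,Y_0=|y|\big],\qquad
\mathcal A_\pm h(y)\triangleq g\,h(y\pm\eta)-m\,h(y)\mp d\,h'(y).
$$

For fixed click times, $Y_\tau$ is 1-Lipschitz in $Y_0$. Its derivative is $\pm1$, and for almost all click times this derivative is locally constant near a given $(\tau,Y_0)$. By dominated convergence, $\partial_y\varphi$ is bounded and continuous on $[0,\infty)^2$. Conditioning on the first click then shows that $\varphi$ is $C^1$ on this quadrant. As $\varphi$ is even in $y$, we obtain

$$
\partial_\tau\varphi=\mathcal A_-\varphi\quad(y>0),\qquad \partial_\tau\varphi=\mathcal A_+\varphi\quad(y<0),\qquad\varphi(0,y)=e^{-|y|}.\tag{8}
$$

Let $\mathcal D\triangleq\mathcal A_+-\mathcal A_-$, and define the switching function

$$
w\triangleq\mathcal D\varphi=g\big[\varphi(\tau,y+\eta)-\varphi(\tau,y-\eta)\big]-2d\,\partial_y\varphi .
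$$

It is bounded, odd in $y$, and continuous for $y\neq0$.

**Claim 2.** *$w(\tau,y)\ge0$ for all $y>0$.*

*Proof.* By (8), $(\partial_\tau-\mathcal A_-)\varphi=w\,\mathbb I\{y<0\}$ in the sense of distributions. The operators $\mathcal D$ and $\partial_\tau-\mathcal A_-$ have constant coefficients, so they commute. Therefore

$$(\partial_\tau-\mathcal A_-)w=\mathcal D\big(w\,\mathbb I\{y<0\}\big).$$

On $y>0$ the right side equals $-g\,w(\tau,y-\eta)\,\mathbb I\{y<\eta\}$. This cancels exactly the part of $\mathcal A_-w$ that involves negative arguments, and leaves

$$
\partial_\tau w=d\,\partial_yw-mw+g\,w(\tau,y-\eta)\,\mathbb I\{y>\eta\},\qquad y>0.\tag{9}
$$

Since $2d=g(e^\eta-e^{-\eta})$, the initial value for $y>0$ is

$$
w(0,y)=g\big(e^{\eta-y}-e^{-|y-\eta|}\big)=2g\sinh\big((\eta-y)_+\big)\ge0 .\tag{10}
$$

Integrating (9) along characteristics, which remain in $y>0$, gives

$$
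w(\tau,y)=e^{-m\tau}w(0,y+d\tau)+g\int_0^\tau e^{-mt}\,w(\tau-t,\,y+dt-\eta)\,\mathbb I\{y+dt>\eta\}\,\mathrm dt .
$$

Hence $N(\tau)\triangleq\sup_{y>0}(-w(\tau,y))_+$ satisfies $N(\tau)\le g\int_0^\tau N$. Grönwall's inequality gives $N=0$. ∎

By (8), Claim 2 and the oddness of $w$, we have $\partial_\tau\varphi=\min(\mathcal A_+\varphi,\mathcal A_-\varphi)$ for $y\ne0$.

Now take any policy with values $\pm R$. Between clicks $|\dot Z|=d>0$ almost everywhere, so the time that $Z$ spends at $0$ has measure zero. The compensation formula for $e^{-(m-g)t}\varphi(n-t,Z_t)$ gives

$$
e^{-(m-g)n}\tilde{\mathbb E}e^{-|Z_n|}-\varphi(n,Z_0)=\tilde{\mathbb E}\int_0^ne^{-(m-g)t}\big(\mathcal A_{\operatorname{sgn}v_t}\varphi-\partial_\tau\varphi\big)(n-t,Z_t)\,\mathrm dt\ \ge0 .
$$

Together with (7) and Claim 1, this proves that (1) is optimal.

**The transform (3).** Let $\hat\varphi(y)$ and $\hat w(y)$ be the Laplace transforms in $\tau$ at $s$, for $y>0$. The convex function $d\zeta+ge^{-\eta\zeta}$ equals $g$ at $\zeta=0$ and $m$ at $\zeta=1$. So its positive root at level $s+m$ is unique and exceeds $1$.

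Transform (9), multiply by $e^{-\zeta y}$ and integrate over $y>0$. By the definition of $\zeta$, the terms containing $\int\hat we^{-\zeta y}$ cancel. Using (10), we obtain

$$
d\,\hat w(0+)=2g\int_0^\eta\sinh(\eta-y)e^{-\zeta y}\,\mathrm dy=\frac{2(d\zeta-m+ge^{-\eta\zeta})}{\zeta^2-1}=\frac{2s}{\zeta^2-1}.
$$

We also have $w(\tau,0+)=-2d\,\partial_y\varphi(\tau,0+)$ and $d^2(\kappa^2-1)=s(s+a+b)$. Hence

$$
\hat\varphi'(0+)=-\frac{\kappa^2-1}{(s+a+b)(\zeta^2-1)}.\tag{11}
$$

On $(0,\eta)$, equation (8) becomes

$$d\,\hat\varphi'(y)=(s+m)\hat\varphi(y)-g\hat\varphi(\eta-y)-e^{-y}.$$

The pair $(\hat\varphi(y),\hat\varphi(\eta-y))$ solves a linear system of ordinary differential equations, so a solution is determined by its value at $\eta/2$. Substitution shows that the general solution is

$$
\hat\varphi(y)=\frac{(s+a)e^{-y}+ae^{y}}{s(s+a+b)}+C\cosh\Big(\kappa\big(y-\tfrac\eta2\big)+\tfrac\sigma2\Big).
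$$

Since $\sigma>\eta$, we have $\kappa\eta=\eta\sinh\sigma/\sinh\eta>\sigma$. Therefore (11) determines $C$, and evaluating $\frac12\hat\varphi(0)$ gives (3). ∎

## Appendix B. Proof of Theorem IV.2

In this appendix and the next, $r=0$ and $z\triangleq\sqrt{1-x^2}$. Averaged over the posterior, the click intensity is $\lambda=v^2+1+2vx$. By Bayes' rule, $\dot x=-2vz^2$ between clicks, and a click sends $(x,z)$ to

$$
x'=\frac{x(v^2+1)+2v}\lambda,\qquad z'=\frac{z\,|v^2-1|}{\lambda}.\tag{12}
$$

Let $G(\tau,x)\triangleq\sqrt{1-z^2e^{-4\tau}}$. Then $G(0,x)=|x|$ and $P_{\rm H}=\frac12(1-G(n,x_0))$. Put

$$
B\triangleq1+vx,\qquad D\triangleq v^2-1,\qquad A\triangleq G^2D+2B,\qquad S\triangleq\sqrt{G^2D^2+4BD+4B^2}.
$$

**Claim 3.** *For every policy, $\mathbb E\,G(n-t,x_t)$ is nonincreasing in $t$, and*

$$
P_{\rm e}-P_{\rm H}=\frac12\,\mathbb E\int_0^n\ell(n-t,x_t,v_t)\,\mathrm dt,\tag{13}
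$$

*where $\ell=0$ if $|x|=1$, and otherwise*

$$
\ell=\frac{4(1-G^2)B^2}{G\,(A+GS)}\ \ge\ \frac{2(1-G^2)B^2}{G\,A}\ \ge\ 0.\tag{14}
$$

*Proof.* By the compensation formula, $G(n-t,x_t)$ decreases at the mean rate

$$\ell=\partial_\tau G+2vz^2\,\partial_xG-\lambda\big[G(\tau,x')-G\big].$$

We have $\partial_\tau G=2(1-G^2)/G$, $z^2\partial_xG=x(1-G^2)/G$ and $\lambda=D+2B$. By (12),

$$\lambda^2G(\tau,x')^2=\lambda^2-(1-G^2)D^2=S^2 .$$

Hence $\ell=A/G-S$.

Expanding the squares gives $A^2-G^2S^2=4(1-G^2)B^2$. Since $|x|\le G$, we also have $A\ge(G|v|-1)^2+1-G^2$, which is positive when $|x|<1$. It follows that $A\ge GS$, and (14) holds. Integrating up to time $t$ and letting $t\uparrow n$ gives (13). ∎

The next claim says that the loss rate is smallest at the largest possible bias and at full amplitude.

**Claim 4.** *Let $R\ge1$, $\tau>0$, $|x|\le\bar x<1/R$ and $|v|\le R$. Then*

$$\frac{\ell(\tau,x,v)}{\sqrt{1-x^2}}\ \ge\ \frac{\ell(\tau,\bar x,-R)}{\sqrt{1-\bar x^2}}>0 .$$

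*Proof.* By (14), $\ell/z=4e^{-4\tau}z/(G\,\Theta)$, where

$$
\Theta=\frac{G^2D}{B^2}+\frac2B+G\sqrt{\frac{G^2D^2}{B^4}+\frac{4D}{B^3}+\frac4{B^2}} .
$$

Replacing $(x,v)$ by $(\bar x,-R)$ can only decrease $z$ and $B$, and can only increase $G$ and $D$. Also $B\ge1-R\bar x>0$.

For $D\ge0$, the quantity $\Theta$ is nondecreasing in each of $G$, $D$ and $1/B$. For $D<0$, we have $A\le2B$ and $S\le\lambda\le2B$, so $\Theta$ is at most its value at $D=0$. In both cases $\Theta$ is largest at $(\bar x,-R)$. ∎

**Converse.** Take any policy of peak $R$ and condition on its seed. Before the first click the control is a deterministic function of time. Along this no-click path, $|\dot Z|=2|v|\le2R$ and $\frac12(\Lambda_0+\Lambda_1)=v^2+1\le R^2+1$. Therefore

$$
|x_t|\le\bar x_t\triangleq\tanh(Z_0+2Rt),\qquad \sqrt{p_tq_t}\ge\sqrt{\pi_0\pi_1}\,e^{-(R^2+1)t}.
$$

The probability of no click up to time $t$ is $p_t+q_t=2\sqrt{p_tq_t}/z_t$, and $\bar x_t<1/R$ for $t<t^\star$.

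In (13), discard the nonnegative contributions after the first click and after time $t^\star$. Claim 4 then gives

$$
P_{\rm e}-P_{\rm H}\ \ge\ \sqrt{\pi_0\pi_1}\int_0^{t^\star}e^{-(R^2+1)t}\,\frac{\ell(n-t,\bar x_t,-R)}{\sqrt{1-\bar x_t^2}}\,\mathrm dt.\tag{15}
$$

**Achievability.** Once $|x|\ge1/R$, law (4) is $v=-1/x$. Then $B=0$, so $\ell=0$. Moreover $|x|$ does not decrease between clicks, and a click sends $x$ to $-x$. The process therefore stays in this region.

While $|x|<1/R$, we have $|Z|<\operatorname{artanh}(1/R)$. A click moves $Z$ by $\log\frac{R+1}{R-1}=2\operatorname{artanh}(1/R)$, so the first click takes the process into $|x|\ge1/R$. For $R=1$ it takes the process to $|x|=1$.

Thus (4) loses nothing after the first click or after time $t^\star$. Before then it meets both bounds on the no-click path with equality. So (4) attains (15) and is optimal.

From the first click or from $t^\star$, whichever comes first, the law achieves the Helstrom limit for the remaining time. Conditioning on that moment gives (5). The right side of (15) vanishes if and only if $T=0$, that is, if and only if $Rx_0\ge1$.

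**The limit (6).** Let the priors be equal, and put

$$F\triangleq e^{-4n},\qquad k\triangleq F(1-F)^{-3/2}.$$

Substitute $t=y/(2R^2)$ and let $R\to\infty$. Then $2R^2T\to1$. Uniformly on the range of $y$, we have $R\bar x_t\to y$, the no-click probability tends to $e^{-y/2}$, and $G^2\to1-F$. By (14), $R^2\ell/2\to k(1-y)^2$. Hence

$$
R^4(P^\star-P_{\rm H})\to\frac k2\int_0^1e^{-y/2}(1-y)^2\,\mathrm dy=\big(5-8e^{-1/2}\big)k .\qquad∎
$$

## Appendix C. Proof of Theorem IV.3

We keep the notation $F$ and $k$, and set $G_0\triangleq\sqrt{1-F}$. Both bounds use the identity

$$
\frac14\log\frac{1-F}F+\frac18\log k=\frac n2+\frac18\log\sqrt{1-F}.\tag{16}
$$

**Upper bound.** By symmetry, law (4) has the same mean energy under both hypotheses. Starting from a bias $|x|\ge1/R$ with time $\tau$ left, it follows $x_t^2=1-z^2e^{-4t}$ and spends

$$
\int_0^\tau\frac{\mathrm dt}{1-z^2e^{-4t}}=\frac14\log\frac{e^{4\tau}-z^2}{x^2}.
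$$

Use the scaling $t=y/(2R^2)$ again. The clipped phase spends a mean energy tending to $\frac12\int_0^1e^{-y/2}\mathrm dy=1-e^{-1/2}$. It ends either with a click at some $y<1$, with limiting density $\frac12e^{-y/2}$ and $R|x'|\to2-y$, or without a click and with $R|x|=1$. Therefore

$$
\mathcal E=\frac12\log R+\frac14\log\frac{1-F}F+c_1+o(1),\qquad
c_1\triangleq1-e^{-1/2}-\frac14\int_0^1e^{-y/2}\log(2-y)\,\mathrm dy .
$$

By (6), an excess of at most $\varepsilon$ is obtained with $R^4=(1+o(1))(5-8e^{-1/2})k/\varepsilon$. The inequality $\log(2-y)\ge(1-y)\log2$ gives $c_1<0.320$. With (16),

$$\limsup\theta\le c_1+\tfrac18\log(5-8e^{-1/2})<0.09 .$$

**Lower bound.** Consider any policy with $P_{\rm e}\le P_{\rm H}+\varepsilon$ and energy $\mathcal E$. Write

$$G_t\triangleq G(n-t,x_t),\qquad \bar v_t\triangleq(\mathbb Ev_t^2)^{1/2},\qquad X_t\triangleq\sqrt{1-e^{-4t}},$$

so that $\int_0^n\bar v_t^2\,\mathrm dt\le\mathcal E$. Fix $\Gamma\in(G_0,1)$.

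**Claim 5.** *For all $t$, we have $\mathbb Ex_t^2\le X_t^2$ and $\mathbb P(G_t>\Gamma)\le\rho\triangleq C\varepsilon$, where $C$ depends only on $n$ and $\Gamma$.*

*Proof.* Between clicks $\dot z=2vxz$. By (12), the mean rate of change of $z$ is $z(|v^2-1|-v^2-1)\ge-2z$. Hence $\chi_t\triangleq z_te^{2t}$ satisfies $\mathbb E\chi_t\ge1$, and

$$\mathbb Ex_t^2\le1-(\mathbb Ez_t)^2\le X_t^2 .$$

Next, $G_t=\psi(\chi_t)$ with $\psi(\chi)=\sqrt{1-F\chi^2}$. This function is decreasing and has $\psi''\le-F$. Expanding at $\chi=1$ gives

$$\mathbb EG_t\le G_0-\tfrac F2\,\mathbb E(\chi_t-1)^2 .$$

By Claim 3, $\mathbb EG_t\ge G_0-2\varepsilon$. So $\mathbb E(\chi_t-1)^2\le4\varepsilon/F$. The event $G_t>\Gamma$ means $\chi_t<\psi^{-1}(\Gamma)<1$, and Chebyshev's inequality finishes the proof. ∎

Let $k_\Gamma\triangleq(1-\Gamma^2)/\Gamma^3$ and $K\triangleq2/\Gamma^2$. On the event $\Omega_t=\{G_t\le\Gamma\}$ we have

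$$A\le\Gamma^2v^2+2|v|+2\le\Gamma^2(|v|+K)^2 ,$$

so (14) gives $\ell/2\ge k_\Gamma B^2/(|v|+K)^2$ there. By Claim 5 and the Cauchy–Schwarz inequality,

$$\mathbb E\big[|B|\,\mathbb I\{\Omega_t\}\big]\ge1-\rho-\bar v_tX_t,\qquad \mathbb E(|v_t|+K)^2\le(\bar v_t+K)^2 .$$

A second application of Cauchy–Schwarz, together with (13), yields

$$
\varepsilon\ \ge\ k_\Gamma\int_0^n\frac{(1-\rho-\bar v_tX_t)_+^2}{(\bar v_t+K)^2}\,\mathrm dt.\tag{17}
$$

Define $\omega$ by $\omega^4=8\varepsilon/k_\Gamma$. Divide (17) by $k_\Gamma\omega^4$, add the energy, and minimize at each time. Since $\mathrm dt=X\,\mathrm dX/(2(1-X^2))$,

$$
\mathcal E+\frac18\ \ge\ \int_0^{G_0}M(X)\,\frac{X\,\mathrm dX}{2(1-X^2)},\qquad
M(X)\triangleq\min_{\nu\ge0}\left[\frac{(1-\rho-\nu X)_+^2}{\omega^4(\nu+K)^2}+\nu^2\right].\tag{18}
$$

The right side no longer depends on the policy. Fix a large $L$, and split the integral at $X=L\omega$.

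*The range $X\ge L\omega$.* Put $\nu_0=(1-\rho)/X$. For $\nu\ge\nu_0$ the bracket in (18) is at least $\nu_0^2$. For $\nu=\nu_0-h$ with $h\ge0$, it is at least

$$\nu_0^2-2\nu_0h+\frac{h^2X^2}{\omega^4(\nu_0+K)^2}.$$

Minimizing over $h$ gives

$$M(X)\ge\frac{(1-\rho)^2}{X^2}-\frac{(1+K)^2\omega^4}{X^6}.$$

As $\varepsilon\to0$ we have $\rho\log(1/\omega)\to0$. This range therefore contributes at least

$$
\frac14\log\frac{1-F}F-\frac12\log(L\omega)-\frac{(1+K)^2}{8FL^4}-o(1).\tag{19}
$$

*The range $X\le L\omega$.* Put $X=\omega y$ and $\nu=1/(\omega\beta)$. As $\varepsilon\to0$,

$$\omega^2M(\omega y)\to j(y)\triangleq\min_{\beta>0}\big[(\beta-y)_+^2+\beta^{-2}\big].$$

The minimizer satisfies $y=\beta-\beta^{-3}$ with $\beta\ge1$, and then $j=\beta^{-2}+\beta^{-6}$. Let $\beta_L$ correspond to $y=L$, so that $\beta_L/L\to1$ as $L\to\infty$. By Fatou's lemma, this range contributes in the limit at least

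$$
\frac12\int_0^Lj(y)\,y\,\mathrm dy=\frac12\int_1^{\beta_L}(\beta^{-2}+\beta^{-6})(\beta+2\beta^{-3}-3\beta^{-7})\,\mathrm d\beta=\frac12\log L+\frac3{16}+o_L(1),\tag{20}
$$

where $o_L(1)\to0$ as $L\to\infty$.

Combining (18)–(20), and letting $\varepsilon\to0$ and then $L\to\infty$, we obtain

$$
\liminf_{\varepsilon\to0}\left[\mathcal E^\star(\varepsilon)-\frac14\log\frac{1-F}F-\frac18\log\frac{k_\Gamma}{8\varepsilon}\right]\ge\frac1{16}.
$$

Finally let $\Gamma\downarrow G_0$, so that $k_\Gamma\to k$. By (16),

$$\liminf\theta\ge\tfrac1{16}-\tfrac18\log8>-0.2 .$$

In particular $\mathcal E^\star(\varepsilon)\to\infty$, so no policy of finite energy attains $P_{\rm H}$. Solving the two bounds for $\varepsilon$ gives the order $e^{-8\mathcal E}$. ∎
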